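# SPECTRUM LOCALIZATION AND STATIONARY ITERATIONS FOR 3D ELECTROMAGNETIC SCATTERING PROBLEMS AT ARBITRARY FREQUENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral equation (VSIE) is considered at an arbitrary wavenumber $k$ for a nonmagnetic body of diameter $D$ in a lossless homogeneous background. The relative permittivity $\varepsilon$ is any bounded measurable tensor. The whole spectrum is shown to lie within the distance $0.36\,kD\,\|\varepsilon-I\|_\infty$ of the convex envelope of the point 1 and the numerical ranges of $\varepsilon$. The constant cannot be made smaller than $1/\pi$. For the class of media $\|\varepsilon(x)-e_0I\|\le r$, the union of the spectra is determined exactly, for every body and every $k$, in terms of one homogeneous problem. Finally, let this class be absorbing ($\operatorname{Im}e_0>r$), let the body contain a ball, and let $kD$ be large. Then the least number of generalized Chebyshev iterations, with parameters common to the class, that reduces the error by a factor $\delta\le 1/2$ is of exact order $(kD)^\beta\log(1/\delta)$, where $\beta=\pi/(2\arccos(r/|e_0-1|))$. No common parameter makes the simple iteration converge.

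**1. Introduction.** Volume integral equations are a standard tool for computing the field scattered by an inhomogeneous anisotropic dielectric. The radiation condition is built into the kernel, and the operator can be applied by the fast Fourier transform, so the cost of a computation is governed by the number of iterations. Stationary methods need very little memory. Their parameters, however, must be chosen in advance from information about the spectrum.

Samokhin, Shestopalov, and Kobayashi [14] obtained such information in the static case for Hölder-continuous media. They placed the spectrum in the convex envelope of the permittivity values for an isotropic body, and in a rectangle for an anisotropic one [14, Theorems 5.3 and 5.4]. They also showed that the generalized Chebyshev iteration (GCI) converges if the convex envelope of the spectrum does not contain the origin [14, Theorem 3.1]. Their passage to nonzero frequencies is a limit relation without a rate, and the location of the eigenvalues in the resonance range is left open.

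Several related results are available. The essential spectrum is described in [1, 4], and the accumulation of the eigenvalues of a homogeneous body in [17]. Budko and Samokhin [1], following Kleinman, Roach, and van den Berg [9], enclosed the eigenvalues of an isotropic body in wedges. These wedges are unbounded and do not depend on the size of the body. Sufficient conditions for convergence of the electromagnetic Born series are given in [8], and frequency-explicit bounds for solutions of the Maxwell equations, under monotonicity conditions on the medium, in [2]. For the scalar Helmholtz resolvent, Galkowski, Spence, and Wunsch [6] found the optimal constant in the high-frequency limit. It comes from the norm of the Volterra operator, as does our factor $1/\pi$.

Our goal is to localize the whole spectrum at every frequency. Throughout, the medium is nonmagnetic, the background is lossless, and $\varepsilon$ is bounded and measurable. There are three main results.

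First, we obtain an explicit enclosure of the spectrum (Theorem 4.1). At $k=0$ it contains Theorems 5.3 and 5.4 of [14], and as $kD\to\infty$ its size is asymptotically optimal (Theorem 4.3). It rests on the estimate $\|B-\frac12I\|^2\le\frac14+(kD/\pi)^2$ for the Maxwell Green operator $B$, valid for all $k\ge0$ and all bodies of diameter $D$.

Second, for the media satisfying $\|\varepsilon(x)-e_0I\|\le r$ we find the smallest possible enclosure, for each body and each frequency (Theorem 4.2). Every point of it belongs to the spectrum of a reciprocal medium of the class.

Third, we derive the consequences for iterations whose parameters are common to such a class. If the class contains the background medium, we give a necessary and sufficient condition of convergence (Theorem 5.1). If it is absorbing and the body contains a ball, we find the exact order of the number of iterations at high frequencies (Theorem 5.2).

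In Section 2 we study GCI for a family of operators. In Section 3 we state the scattering problem and estimate $B$. Section 4 is devoted to the spectrum and Section 5 to the convergence of iterations. In Section 6 we discuss the scope of the results.

**2. Generalized Chebyshev iteration for a family of operators.** Let $\mathcal A$ be a family of bounded operators in a Hilbert space. For an equation $Au=f$ with $A\in\mathcal A$, one layer of GCI consists of the steps

$$u_m=u_{m-1}-\tau_m(Au_{m-1}-f),\qquad m=1,\dots,n.$$

It multiplies the error by $p(A)$, where $p(\lambda)=\prod_m(1-\tau_m\lambda)$. Every polynomial of degree at most $n$ with $p(0)=1$ arises in this way. The case $n=1$ is the generalized simple iteration (GSI).

DEFINITION. *Let $\Sigma$ be the union of the spectra $\sigma(A)$, $A\in\mathcal A$. The number of iterations $L(\delta)$ is the least $n$ for which there is a polynomial $p$ of degree at most $n$ with $p(0)=1$ and $\|p(A)\|\le\delta$ for all $A\in\mathcal A$.*

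By the spectral mapping theorem,

$$\sup_{A\in\mathcal A}\|p(A)\|\ge\sup_{\Sigma}|p|.\tag{2.1}$$

It is convenient to use the variable $w=\lambda-1$, in which polynomials are normalized at $w=-1$. Fix a complex number $c$ and a number $r$ with $0<r<\operatorname{Im}c$, and put

$$\varphi=\arg c,\qquad \alpha=\arcsin\frac r{|c|},\qquad \beta=\frac{\pi}{\pi-2\alpha},\qquad \gamma(w)=\operatorname{Im}(w\bar c)-r|w|.\tag{2.2}$$

The set $\Gamma=\{\gamma\ge0\}$ is the convex sector $\varphi+\alpha\le\arg w\le\varphi+\pi-\alpha$. Its opening is $\pi/\beta$, and $-1$ is an interior point. For $R>0$ put also

$$S_R=\{w:\ |w|\ge|c|,\ \ |c|\,|\sin(\arg w-\varphi)|\le r(1-|w|/R)\}.$$

We need three propositions. The first is classical for a single operator [13].

PROPOSITION 2.1. *Let $\Sigma$ be compact, and let the resolvents of all $A\in\mathcal A$ be uniformly bounded on compact subsets of $\mathbb C\setminus\Sigma$. A polynomial with $p(0)=1$ and $\sup_A\|p(A)\|<1$ exists if and only if $0$ lies in the unbounded component of $\mathbb C\setminus\Sigma$.*

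PROPOSITION 2.2. *Let $R\ge2$. Assume that every $A\in\mathcal A$ satisfies $\|A-I\|\le R/4$ and $\|(A-(1+w)I)^{-1}\|\le C_0$ for $w\in\Gamma-\frac12$. Then $L(\delta)\le CR^\beta\log(1/\delta)$ for $0<\delta\le\frac12$, where $C$ depends only on $c,r,C_0$.*

PROPOSITION 2.3. *Assume that $1+S_R\subset\Sigma$ and $R\ge R_0(c,r)$. Then $L(\delta)\ge C^{-1}R^\beta\log(1/\delta)$ for $0<\delta<1$, where $C$ depends only on $c,r$. Moreover, $0$ is an interior point of the convex envelope of $\Sigma$.*

*Proof of Proposition 2.1.* If $0$ is not in the unbounded component, the maximum principle gives $\max_\Sigma|p|\ge1$, and (2.1) applies. Otherwise, Runge's theorem applied to $1/\lambda$ gives a polynomial with $p(0)=1$ and $|p|<\frac12$ near $\Sigma$. The Cauchy integral over a contour around $\Sigma$ then yields $\|p(A)^j\|\le C2^{-j}$ uniformly in $A$. ∎

*Proof of Proposition 2.2.* Let $\Omega_1$ be the closure of the part of the unit disc outside $\Gamma$, and let $\Omega=R\Omega_1-\frac12$. The spectrum of $A-I$ lies inside the circular sector $\Omega$, and its resolvent is bounded by $\max(C_0,1)$ on $\partial\Omega$. The point $0$ is inside $\Omega$, at a distance from $\partial\Omega$ bounded below independently of $R$. Hence $\int_{\partial\Omega}|w|^{-2}|dw|\le C$.

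Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. The Green function of the exterior of $\Omega_1$ is positive and harmonic inside $\Gamma$, and it vanishes on the sides of $\Gamma$ near the vertex. Opening $\Gamma$ onto a half-plane by a power with exponent $\beta$ and using the reflection principle, we see that its value at $-t$ is at least $C^{-1}t^\beta$ for $0<t\le\frac14$. Taking $t=1/(2R)$ gives

$$\log|\Phi(-1)|\ge C^{-1}R^{-\beta}.\tag{2.3}$$

Let $F_N$ be the Faber polynomial of $\Omega$, that is, the polynomial part of $\Phi^N$ at infinity. If the boundary of a Jordan domain has total rotation $V$, then $|F_N|\le V/\pi$ on the closed domain [10], [5, Chapter I]. Here $C_1=V/\pi$ does not depend on $R$. By the maximum principle, $|F_N-\Phi^N|\le C_1+1$ outside $\Omega$. Set

$$p(w)=\left[\frac{F_N(w)-F_N(0)}{w\,(F_N(0)-F_N(-1))}\right]^2 .$$

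This is a polynomial of degree $2N-2$ with $p(-1)=1$. As soon as $|\Phi(-1)|^N>2C_1+1$, we have on $\partial\Omega$

$$|p(w)|\le 4C_1^2\,|w|^{-2}\big(|\Phi(-1)|^N-2C_1-1\big)^{-2}.$$

The Cauchy integral gives $\|p(A-I)\|\le C(|\Phi(-1)|^N-2C_1-1)^{-2}$. By (2.3), this is at most $\delta$ for some $N\le CR^\beta\log(1/\delta)$. ∎

*Proof of Proposition 2.3.* Let $p(w)$ have degree at most $n$, $n\ge1$, and let $p(-1)=1$. The function

$$v=\frac1n\log\frac{|p|}{\max_{S_R}|p|}$$

is subharmonic, and $v\le0$ on $S_R$. In view of (2.1), the lower bound will follow from $v(-1)\le CR^{-\beta}$. The set $S_R$ contains the segment from $c$ to $Re^{i\varphi}$. For $R\ge2|c|$, Bernstein's estimate for the growth of a polynomial away from a segment therefore gives $v\le C$ in the disc $|w|\le R$.

Put $\theta_0=\pi/2-\alpha=\pi/(2\beta)$, and fix $a>0$ such that

$$\beta a\le\tfrac12\sin\theta_0,\qquad(\beta+1)a\le\alpha.$$

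Write $w=\pm ie^{i\varphi}te^{i\theta}$ with $t=|w|$ and $|\theta|\le\pi/2$. Put $z=te^{i\theta}\tan\alpha/(aR)$. We have $|\sin(\arg w-\varphi)|=\cos\theta$, and $\cos(\theta_0+s)\le\sin\alpha-s\cos\alpha$ for $0\le s\le\alpha$. Hence $w\in S_R$ whenever $t\ge|c|$ and $|\theta|\ge\theta_0+a|z|$. Consider the two domains

$$U_\pm=\{w:\ t>|c|,\ \ |z|<\tfrac12,\ \ |\theta|<\theta_0+a|z|\}.$$

They lie in the disc $|w|\le R$, their lateral sides lie in $S_R$, and $\cos\theta\ge\sin(\alpha/2)$ in them.

The harmonic function $H=\operatorname{Re}(z^\beta-z^{\beta+1})$ is positive on $\overline{U_\pm}$. Indeed, for $|\theta|<\theta_0$ we have $\cos(\beta+1)\theta\le\cos\beta\theta$, so that $H\ge|z|^\beta(1-|z|)\cos\beta\theta>0$. For $|\theta|=\theta_0+s$ with $0\le s\le a|z|$,

$$H=|z|^\beta\big(|z|\sin(\theta_0+(\beta+1)s)-\sin\beta s\big)\ge\tfrac12|z|^{\beta+1}\sin\theta_0 .$$

In particular, $H$ is bounded below on the arcs $|z|=\frac12$ by a positive constant independent of $R$.

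Let $m=\max(0,\max_{|w|\le|c|}v)$. The maximum principle in $U_\pm$ gives

$$v\le m\,\frac{|c|\cos\theta}{t\sin(\alpha/2)}+CH .$$

Take $t_1=\max(1,2|c|/\sin(\alpha/2))$. For large $R$ the circle $|w|=t_1$ lies in $U_+\cup U_-\cup S_R$. Thus $v\le m/2+CR^{-\beta}$ on this circle, and hence inside it. It follows that $m\le2CR^{-\beta}$ and $v(-1)\le2CR^{-\beta}$.

Finally, $S_R$ contains the four points $\pm te^{i(\varphi\pm\alpha/2)}$ with $t$ a fixed small multiple of $R$. For large $R$, the rectangle with these vertices contains $-1$ in its interior. ∎

**3. Statement of electromagnetic scattering problems.** Let $Q\subset\mathbb R^3$ be a bounded measurable set of diameter $D$ and volume $|Q|>0$. The relative permittivity $\varepsilon$ is a bounded measurable $3\times3$ matrix in $Q$ and equals $I$ outside $Q$. The permeability is constant, and the background wavenumber is $k\ge0$. With $\chi=\varepsilon-I$, the electric field satisfies the VSIE [14, (4.6)]

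$$A\mathbf E\equiv\mathbf E+B\chi\mathbf E=\mathbf E^0,$$

where

$$B\mathbf P(x)=-(k^2+\operatorname{grad}\operatorname{div})\int_QG(x-y)\mathbf P(y)\,dy,\qquad G(x)=\frac{e^{ik|x|}}{4\pi|x|}.$$

We work in $L_2(Q)^3$, with the inner product linear in its first argument. Norms of matrices are operator norms.

At $k=0$ the operator $B=B_0$ is the compression to $Q$ of the orthogonal projection onto gradient fields. The kernel of $B-B_0$ is $O(|x-y|^{-1})$. Thus $B$ is the sum of a bounded selfadjoint operator and a compact one. The kernel of $B$ is an even symmetric matrix, so that, with $J$ denoting complex conjugation,

$$B^*=JBJ.\tag{3.1}$$

Introduce the quantities

$$h=\frac{kD}{\pi},\qquad \eta=\min\Big\{\frac{kD}2,\ \frac{k^3|Q|}{6\pi}\Big\}.$$

The isodiametric inequality $|Q|\le\pi D^3/6$ gives

$$\eta^2\le(kD)^4/72=\pi^4h^4/72.\tag{3.2}$$

We first treat a one-dimensional operator and then reduce $B$ to it.

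LEMMA 3.1. *The operator $b$ in $L_2(0,D)$ with kernel $-\frac{ik}2e^{ik|s-t|}$ satisfies $\|b-\frac12I\|^2\le\frac14+h^2$.*

*Proof.* We may assume that $k>0$. Write $b=X+Y^*$, where

$$Xf(s)=-\frac{ik}2\int_0^se^{ik(s-t)}f(t)\,dt,\qquad Yf(s)=\frac{ik}2\int_0^se^{-ik(s-t)}f(t)\,dt.$$

The operators $4XY$, $4YX$, and $X+Y$ all have the Volterra kernel $k\sin k(s-t)$. Hence $Z=4X-I$ is invertible, $Z^{-1}=4Y-I$, and

$$b-\tfrac12I=\tfrac14\big(Z+(Z^{-1})^*\big).$$

Let $Vf(s)=\int_0^sf$. The operators $-Z$ and $-Z^{-1}$ are unitarily equivalent to $I+i\tau V$ with $\tau=2k$ and $\tau=-2k$, respectively. (Norms of such operators are studied in [12]; we give a direct estimate.) Define $q>1$ by $q-q^{-1}=4h$, and put $a=q^2-1$. For $u=Vf$,

$$q^2\|f\|^2-\|f+i\tau u\|^2=a\Big\|u'-\frac{i\tau}au\Big\|^2-\frac{\tau^2q^2}a\|u\|^2 .$$

Since $u(0)=0$, Wirtinger's inequality for $e^{-i\tau s/a}u$ gives $\|u'-i\tau u/a\|\ge\frac\pi{2D}\|u\|$. The right-hand side above is therefore nonnegative, because $a/q=4kD/\pi$. Thus $\|Z\|\le q$ and $\|Z^{-1}\|\le q$.

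The polar decomposition $Z=U|Z|$ gives $Z+(Z^{-1})^*=U(|Z|+|Z|^{-1})$. The norm of this operator is at most $q+q^{-1}=(4+16h^2)^{1/2}$. ∎

LEMMA 3.2. *For all $k\ge0$ we have $\|B-\frac12I\|^2\le\frac14+h^2$. Moreover, for all $\mathbf P\in L_2(Q)^3$,*

$$\|B\mathbf P\|^2-\operatorname{Re}(B\mathbf P,\mathbf P)\le h^2\|\mathbf P\|^2,\qquad 0\le-\operatorname{Im}(B\mathbf P,\mathbf P)\le\eta\|\mathbf P\|^2 .\tag{3.3}$$

*Proof.* We use the plane-wave representation familiar from the Lax–Phillips theory [11]. Let $\mathbf P,\mathbf P'$ be smooth and supported in a compact set of diameter $D'$. For $\omega\in S^2$, define a function $\mathbf p_\omega$ on the line by

$$\widehat{\mathbf p}_\omega(\tau)=2^{-1/2}\,\tau\,\widehat{\mathbf P}(\tau\omega),$$

with unitary Fourier transforms, and define $\mathbf p'_\omega$ likewise. Plancherel's theorem gives $\int_{S^2}\|\mathbf p_\omega\|^2d\omega=\|\mathbf P\|^2$. Up to a constant factor, $\mathbf p_\omega(s)$ is the derivative in $s$ of the integral of $\mathbf P$ over the plane $x\cdot\omega=s$. So $\mathbf p_\omega$ and $\mathbf p'_\omega$ are supported in a common interval of length $D'$.

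Put $\Pi_\omega=I-\omega\omega^T$. For $\operatorname{Im}k>0$, the whole-space operator $B$ has at $\xi=\tau\omega$ the symbol

$$\omega\omega^T+\frac{k^2}{k^2-\tau^2}\,\Pi_\omega .$$

The scalar factor is the symbol of convolution with $-\frac{ik}2e^{ik|s|}$. Consequently,

$$(B\mathbf P,\mathbf P')=\int_{S^2}\big((\omega\omega^T+\Pi_\omega b)\,\mathbf p_\omega,\ \mathbf p'_\omega\big)\,d\omega.\tag{3.4}$$

The supports are compact, so both sides are continuous up to the real axis and (3.4) holds for $k\ge0$. Lemma 3.1 now yields

$$|((B-\tfrac12I)\mathbf P,\mathbf P')|\le\big(\tfrac14+(kD'/\pi)^2\big)^{1/2}\|\mathbf P\|\,\|\mathbf P'\| .$$

Approximating fields in $L_2(Q)^3$ by their mollifications, for which $D'\to D$, we obtain the norm estimate. The first inequality in (3.3) is a restatement of it.

Next,

$$-\operatorname{Im}(bf,f)=\frac k4\sum_\pm\Big|\int e^{\pm iks}f(s)\,ds\Big|^2 ,$$

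and this lies between $0$ and $\frac12kD'\|f\|^2$. Substituting in (3.4) and passing to the limit, we get $0\le-\operatorname{Im}(B\mathbf P,\mathbf P)\le\frac12kD\|\mathbf P\|^2$, and also

$$-\operatorname{Im}(B\mathbf P,\mathbf P)=\frac{k^3}{16\pi^2}\int_{S^2}\Big|\int_Qe^{-ik\omega\cdot x}\,\Pi_\omega\mathbf P(x)\,dx\Big|^2d\omega .$$

We have $\int_{S^2}|\Pi_\omega\mathbf v|^2d\omega=\frac{8\pi}3|\mathbf v|^2$. By the Minkowski and Cauchy–Schwarz inequalities, the last expression is at most $k^3|Q|\,\|\mathbf P\|^2/(6\pi)$. ∎

**4. Spectrum of the integral operator.** We begin with a single medium. Let $M=\operatorname{ess\,sup}\|\chi(x)\|$. Let $K$ be a compact convex set that contains the numerical range $\{(\varepsilon(x)\mathbf v,\mathbf v):\mathbf v\in\mathbb C^3,\ |\mathbf v|=1\}$ for almost all $x\in Q$.

Let $\lambda=1+w\in\sigma(A)$ with $w\ne0$. We may assume that $w$ is an approximate eigenvalue of $B\chi$. Indeed, otherwise $\bar w$ is an eigenvalue of $\chi^*B^*$. By (3.1), $w$ is then an eigenvalue of $\chi^TB$, and hence of $B\chi^T$. The transposed tensor has the same norm and numerical range.

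Take unit vectors $\mathbf E_n$ such that $B\mathbf P_n-w\mathbf E_n\to0$, where $\mathbf P_n=\chi\mathbf E_n$. Along a subsequence,

$$(\mathbf P_n,\mathbf E_n)\to\kappa\in K-1,\qquad\|\mathbf P_n\|\to m\le M.$$

Then $\|B\mathbf P_n\|\to|w|$ and $(B\mathbf P_n,\mathbf P_n)\to w\bar\kappa$. Thus (3.3) gives

$$|w|^2-\operatorname{Re}(w\bar\kappa)\le h^2m^2,\qquad0\le-\operatorname{Im}(w\bar\kappa)\le\eta m^2.\tag{4.1}$$

We estimate the distance $d$ from $w$ to the segment $[0,\kappa]$. If the nearest point is an endpoint, the first inequality gives $d\le hM$. Otherwise,

$$d|\kappa|=|\operatorname{Im}(w\bar\kappa)|\le\eta M^2,\qquad d^2\le|w-\kappa/2|^2\le|\kappa|^2/4+h^2M^2 .$$

Eliminating $|\kappa|$ gives $d^4\le h^2M^2d^2+\eta^2M^4/4$. In both cases,

$$d^2\le\tfrac12M^2\big(h^2+\sqrt{h^4+\eta^2}\,\big).$$

Suppose in addition that $\chi$ is scalar, with values in a sector with vertex $0$ and half-angle $\vartheta<\pi/2$. Then

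$$\|\mathbf P_n\|^2\le M\int_Q|\chi||\mathbf E_n|^2\le M|(\mathbf P_n,\mathbf E_n)|/\cos\vartheta,$$

so that $m^2\le M|\kappa|/\cos\vartheta$. In particular $\kappa\ne0$, since otherwise (4.1) would give $w=0$. Write $w=\kappa(\xi_1-i\xi_2)$ with real $\xi_1,\xi_2$. The distance from $\xi_1$ to $[0,1]$ is at most $\max(0,\xi_1^2-\xi_1)$, so (4.1) gives

$$|\kappa|\operatorname{dist}(\xi_1,[0,1])\le\frac{h^2M}{\cos\vartheta},\qquad0\le|\kappa|\xi_2\le\frac{\eta M}{\cos\vartheta}.\tag{4.2}$$

The point $w=0$ satisfies (4.1) trivially. Using (3.2) for the numerical constants, we arrive at the following result.

THEOREM 4.1. *Let $k\ge0$, and let $\varepsilon$ be bounded and measurable. For every $\lambda\in\sigma(A)$ there is $\kappa\in K-1$ such that (4.1) holds with $w=\lambda-1$ and $m=M$. If $K_1$ is the convex envelope of $K\cup\{1\}$, then*

$$\operatorname{dist}(\lambda,K_1)\le M\Big(\frac{h^2+\sqrt{h^4+\eta^2}}2\Big)^{1/2}\le0.36\,kDM.\tag{4.3}$$

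*If the medium is isotropic and the values of $\varepsilon-1$ lie in a sector with vertex $0$ and half-angle $\vartheta<\pi/2$, then also*

$$\operatorname{dist}(\lambda,K_1)\le\frac{M\sqrt{h^4+\eta^2}}{\cos\vartheta}\le\frac{0.16\,(kD)^2M}{\cos\vartheta}.\tag{4.4}$$

At $k=0$ we get $\sigma(A)\subset K_1$. For the smallest admissible $K$, this set is the convex envelope of [14, Theorem 5.3] in the isotropic case. In the anisotropic case it is contained in the rectangle of [14, Theorem 5.4].

We turn to the exact description of the spectra of a class of media. Fix $e_0\in\mathbb C$ and $r>0$, and put $c=e_0-1$.

DEFINITION. *The class $\mathcal E(e_0,r)$ consists of all measurable tensors with $\|\varepsilon(x)-e_0I\|\le r$ almost everywhere in $Q$. From now on, $\Sigma$ and $L(\delta)$ refer to the corresponding family of operators $A$.*

If $wI-cB$ is invertible, set $T=T(w)=(wI-cB)^{-1}B$. Then

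$$wI-B\chi=(wI-cB)\big(I-T(\chi-cI)\big).\tag{4.5}$$

If $r\|T\|<1$, it follows that $1+w\notin\Sigma$, and for all media of the class

$$\|(wI-B\chi)^{-1}\|\le\frac{\|(wI-cB)^{-1}\|}{1-r\|T\|}.\tag{4.6}$$

For perturbations by arbitrary operators, the converse would be the usual description of a pseudospectrum [15]. Here only multiplication operators are admissible, and we prove the converse by means of reciprocity. For complex symmetric matrices and diagonal perturbations this idea is known in control theory [16]. The antilinear eigenvalue problem used below goes back to Takagi; see [7].

If $wI-cB$ is not invertible, then $1+w$ is in the spectrum of the homogeneous medium $\varepsilon=e_0$. Suppose therefore that it is invertible and that $\nu=\|T\|\ge1/r$. There are two cases.

Assume first that the spectral radius of $T$ equals $\nu$. Take $\zeta\in\sigma(T)$ with $|\zeta|=\nu$. The homogeneous medium $\varepsilon=e_0+1/\zeta$ belongs to the class, and for it the operator (4.5) is not invertible.

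Assume now that the spectral radius is less than $\nu$. Modulo compact operators, $B$ is selfadjoint and hence $T$ is normal. The essential norm of $T$ thus equals its essential spectral radius, which is less than $\nu$. Consequently $\nu^2$ is an eigenvalue of $T^*T$; let $\mathbf f$ be an eigenvector.

By (3.1), $T^*=JTJ$, so the antilinear operator $JT$ satisfies $(JT)^2=T^*T$. Put $\mathbf g=JT\mathbf f+\nu\mathbf f$ if this vector is nonzero, and $\mathbf g=i\mathbf f$ otherwise. In either case,

$$T\mathbf g=\nu\,\bar{\mathbf g},\qquad\mathbf g\ne0.$$

Thus $\mathbf g$ and $T\mathbf g/\nu$ have the same length at almost every point.

Write $\mathbf g(x)=e^{i\theta}(\mathbf a+i\mathbf b)$, where $2\theta(x)=\arg(\mathbf g^T\mathbf g)$, and $\theta=0$ if $\mathbf g^T\mathbf g=0$. The real vectors $\mathbf a,\mathbf b$ are measurable in $x$ and orthogonal. Define

$$U=e^{2i\theta}\Big(I-2\frac{\mathbf b\mathbf b^T}{|\mathbf b|^2}\Big)\ \text{ where }\mathbf b\ne0,\qquad U=e^{2i\theta}I\ \text{ where }\mathbf b=0 .$$

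This matrix is symmetric and unitary, and $U\bar{\mathbf g}=\mathbf g$. The tensor $\varepsilon=e_0I+U/\nu$ belongs to the class. For $\mathbf E=\nu\bar{\mathbf g}$ we have

$$T(\chi-cI)\mathbf E=T\mathbf g=\mathbf E .$$

By (4.5), $1+w$ is an eigenvalue of $A$. This establishes the following theorem.

THEOREM 4.2. *For every bounded measurable $Q$ of positive volume, every $k\ge0$, and every class $\mathcal E(e_0,r)$,*

$$\Sigma=\big\{\,1+w:\ r\,\|(wI-cB)^{-1}B\|\ge1\,\big\},$$

*where the norm is taken to be infinite if $wI-cB$ is not invertible. Each point of $\Sigma$ is in the spectrum for a symmetric tensor of the class which is scalar or uniaxial at every point.*

At $k=0$ the operator $T$ is normal, and the theorem gives

$$\Sigma=\{1+t(e-1):\ t\in\sigma(B_0),\ |e-e_0|\le r\}.$$

Isotropic media often suffice as well. Let $x'=(x_1,x_2)$, and call a field *azimuthal* if it has the form $f(|x'|,x_3)\,(-x_2,x_1,0)$. Such fields are divergence free, so $B$ acts on them as $-k^2G*$.

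COROLLARY 4.1. *If $\|wP-cBP\|\le r\|BP\|$ for some field $P\ne0$, then $1+w\in\Sigma$. If, moreover, $w\neq0$, $Q$ is a body of revolution about the $x_3$-axis, and $P$ is azimuthal, then $1+w$ is an eigenvalue for an isotropic medium of the class.*

*Proof.* If $wI-cB$ is invertible, then $T$ maps $wP-cBP$ to $BP$, so $r\|T\|\ge1$. This proves the first assertion.

In a body of revolution, the azimuthal fields form a closed subspace invariant under $B$ and $J$, and $B$ is compact on it. If $wI-cB$ is not invertible on this subspace, take $\varepsilon=e_0$. Otherwise $T$ is compact there and has norm $\nu\ge1/r$, so the construction of $\mathbf g$ applies within the subspace. At each point an azimuthal field is a complex multiple of a real vector. Hence $\mathbf b=0$ and $U$ is scalar. ∎

Now take $e_0=1$ and $r=M$. By Theorem 4.2, $\Sigma$ is the disc $|\lambda-1|\le M\|B\|$. We show that Lemma 3.2 gives its radius with an asymptotically exact constant.

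Let $Q$ be a ball centered at the origin, let $\mathbf u\in C_c^\infty(Q)$ be azimuthal, and put $\mathbf P=e^{ikx_3}\mathbf u$. For $x\in Q$, let $\mathbf m(s,t)$ be the mean of $\mathbf u(x-s\omega)$ over the circle $\omega\in S^2$, $\omega_3=t$. Passing to spherical coordinates and integrating by parts in $t$, we obtain

$$\begin{aligned}-k^{-1}e^{-ikx_3}B\mathbf P(x)&=\frac k2\int_0^D s\int_{-1}^1e^{iks(1-t)}\mathbf m(s,t)\,dt\,ds\\&=\frac i2\int_0^D\Big[\mathbf m(s,1)-e^{2iks}\mathbf m(s,-1)-\int_{-1}^1e^{iks(1-t)}\partial_t\mathbf m\,dt\Big]ds .\end{aligned}$$

Here $|\partial_t\mathbf m|\le C(1-t^2)^{-1/2}$. By the Riemann–Lebesgue lemma, the last two terms tend to zero as $k\to\infty$, and they are bounded uniformly in $x$ and $k$. Therefore

$$k^{-1}\|B\mathbf P\|\to\frac12\Big\|\int_0^\infty\mathbf u(x',x_3-s)\,ds\Big\|_{L_2(Q)} .$$

Given $\ell<D$, take $\mathbf u=f(x_3)\psi(|x'|)(-x_2,x_1,0)$ supported in a thin cylinder of length $\ell$ inside $Q$. The Volterra operator on an interval of length $\ell$ has norm $2\ell/\pi$. It follows that the norm of $B$ on azimuthal fields is at least $(1-o(1))kD/\pi$. Combining this with Corollary 4.1 and Lemma 3.2, we obtain the next result.

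THEOREM 4.3. *The Born series $\sum_j(-B\chi)^j$ converges in norm for all media with $\|\varepsilon-I\|_\infty\le M$ if and only if $M\|B\|<1$. This holds for every body if*

$$M<1,\qquad kDM<\pi\sqrt{1-M}.\tag{4.7}$$

*If $Q$ is a ball, there are isotropic media with $|\varepsilon-1|\le M$ that have an eigenvalue with $|\lambda-1|\ge(1-o(1))\,kDM/\pi$ as $kD\to\infty$, where $o(1)$ does not depend on $M$.*

Thus $\pi$ in (4.7) cannot be increased, and $0.36$ in (4.3) cannot be replaced by a number smaller than $1/\pi=0.318\ldots$. The middle expression in (4.3) is asymptotically equal to $kDM/\pi$ as $kD\to\infty$, and so is asymptotically optimal.

**5. Convergence of iterations.** By Theorem 4.2 and (4.6), the family of operators of any class $\mathcal E(e_0,r)$ satisfies the assumptions of Proposition 2.1.

Suppose that $|c|\le r$, so that the class contains the background medium. Together with $\chi$, the contrasts $t\chi$, $0\le t\le1$, are then admissible. Hence $\Sigma$ is star-shaped with respect to $\lambda=1$. If $0\notin\Sigma$, the whole ray $(-\infty,0]$ lies outside $\Sigma$. Proposition 2.1 and Theorem 4.2 with $w=-1$ give the following criterion.

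THEOREM 5.1. *Let $|e_0-1|\le r$ and $k\ge0$. The following conditions are equivalent.*

*(a) The VSIE operator is invertible for every medium in $\mathcal E(e_0,r)$.*

*(b) The operator $I+cB$ is invertible and $r\|(I+cB)^{-1}B\|<1$.*

*(c) There is one layer of GCI parameters with $\sup\|p(A)\|<1$, the supremum being taken over the class.*

Consider now an absorbing class, $\operatorname{Im}e_0>r$, and use the notation (2.2). The disc $|e-e_0|\le r$ subtends the angle $2\alpha$ at the point $1$.

The upper estimate starts from the energy argument that underlies the wedges of [1, 9]. Let $(wI-B\chi)\mathbf E=\mathbf f$ and $\mathbf P=\chi\mathbf E$. By (3.3),

$$\operatorname{Im}(\mathbf f,\mathbf P)=\operatorname{Im}[w(\mathbf E,\chi\mathbf E)]-\operatorname{Im}(B\mathbf P,\mathbf P)\ge\gamma(w)\|\mathbf E\|^2 .$$

The function $\gamma$ is superadditive, so $\gamma(w)\ge\gamma(-\frac12)=\frac12(\operatorname{Im}c-r)$ on $\Gamma-\frac12$. On this set, therefore,

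$$\|\mathbf E\|\le\frac{2(|c|+r)}{\operatorname{Im}c-r}\,\|\mathbf f\| .$$

The set is connected and unbounded, and boundary points of a spectrum are approximate eigenvalues. Hence it lies in the resolvent set of $B\chi$. Since $\|B\|\le1+h$, Proposition 2.2 applies with $R=2+4(|c|+r)(1+h)$.

For the lower estimate, assume that $Q$ contains a ball. Take the $x_3$-axis through its center, or along the axis of $Q$ if $Q$ is a body of revolution. Fix a nonzero smooth azimuthal field $\mathbf u$ with compact support in the interior of $Q$. For $-1\le t\le1$, put

$$\mathbf U=e^{ik\sqrt{1-t}\,x_3}\,\mathbf u,\qquad\mathbf P=\mathbf U+k^{-2}\Delta\mathbf U .$$

The field $\mathbf P$ is azimuthal and supported in $Q$, and

$$B\mathbf P=-G*(k^2+\Delta)\mathbf U=\mathbf U.$$

For $kD\ge1$, differentiation gives $\|\mathbf P-t\mathbf U\|\le C_3\|\mathbf U\|/(kD)$, where $C_3$ depends only on $\mathbf u$ and $D$.

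Given $w$ with $|w|\ge|c|$, choose $t=\operatorname{Re}(c/w)$. Then $|wt-c|=|c|\,|\sin(\arg w-\varphi)|$, and

$$\|w\mathbf P-cB\mathbf P\|\le\Big(|c|\,|\sin(\arg w-\varphi)|+\frac{C_3|w|}{kD}\Big)\|B\mathbf P\| .$$

By Corollary 4.1, $1+S_R\subset\Sigma$ with $R=rkD/C_3$. For a body of revolution, these points are eigenvalues for isotropic media. So Proposition 2.3 applies when $k$ is large.

That proposition also places $0$ inside the convex envelope of $\Sigma$. Hence for each $\tau\ne0$ there is $\lambda\in\Sigma$ with $\operatorname{Re}(\tau\lambda)<0$, and then $|1-\tau\lambda|>1$. We summarize these conclusions.

THEOREM 5.2. *Let $\operatorname{Im}e_0>r>0$ and $0<\delta\le\frac12$, and put*

$$\beta=\frac{\pi}{2\arccos(r/|e_0-1|)} .$$

*For every body and every $k\ge0$,*

$$L(\delta)\le C(1+kD)^\beta\log(1/\delta).$$

*Here $C$ depends only on $e_0,r$, and the iteration parameters depend only on $e_0,r,kD,\delta$.*

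*If $Q$ contains a ball, there are $C',k_0>0$, depending on $Q,e_0,r$, such that for $k\ge k_0$*

$$L(\delta)\ge C'(kD)^\beta\log(1/\delta),$$

*and for each nonzero parameter GSI diverges for some medium of the class. If $Q$ is also a body of revolution, the last two assertions remain true for the isotropic media of the class alone.*

We illustrate the results by two examples. For $e_0=4+4i$ and $r=5/2$ we have $\beta=3/2$, so the number of iterations grows as $(kD)^{3/2}$.

For a lossless isotropic medium with $1\le\varepsilon\le1+M$, inequalities (4.2) hold with $\vartheta=0$ and give

$$1-h^2M\le\operatorname{Re}\lambda\le1+M+h^2M,\qquad-\eta M\le\operatorname{Im}\lambda\le0 .$$

Thus GSI converges with a suitable real parameter whenever $kD\sqrt M<\pi$. The computations in [14] concern a ball whose radius is $1/30$ of the wavelength, with real permittivities up to $20$. For any body inside this ball and any measurable $\varepsilon$ with values in $[1,20]$, the spectrum lies in the rectangle

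$$0.66\le\operatorname{Re}\lambda\le20.34,\qquad-0.039\le\operatorname{Im}\lambda\le0.$$

**6. Discussion and conclusions.** Theorem 4.1 replaces the qualitative low-frequency assumption by a condition that can be checked. If $0.36\,kDM<\operatorname{dist}(0,K_1)$, the convex envelope of the spectrum does not contain the origin, and the algorithms of [14] can be applied to the enlarged region.

At high frequencies, the convexity condition of [14, Theorem 3.1] fails for the set $\Sigma$ of every absorbing class when the body contains a ball. GCI nevertheless converges. Parameters giving the optimal order of the number of iterations are obtained in the proof of Proposition 2.2 from the Faber polynomials of a circular sector, which can be computed as in [3].

Inequalities (3.3) are inherited by compressions of $B$. Therefore Theorem 4.1 and the upper bound in Theorem 5.2 also hold, uniformly in the mesh, for Galerkin matrices with piecewise constant basis functions when $\varepsilon$ is constant on each cell.

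The results have the following limits. The exact description in Theorem 4.2 concerns the classes $\mathcal E(e_0,r)$; for smaller classes it gives only an enclosure. Estimate (4.3) is shown to be optimal as $kD\to\infty$, and we do not assert this for small $kD$. The lower bound in Theorem 5.2 concerns polynomials in $A$ that are common to the whole class. It does not cover preconditioned equations, or methods such as GMRES that adapt to the medium and the incident field.
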